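\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb R}
\newcommand{\PH}{\mathcal P}
\newcommand{\sm}{\setminus}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Volume Formulae for the Convex Hull of the Graph of a Multilinear Monomial: All Boxes up to Degree Five and Mixed-Sign Boxes in Every Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Relaxations of a product of variables in spatial branch-and-bound can be judged against the volume of the convex hull of its graph. On general boxes, formulae for this volume stop at degree three. In higher degree they are available for nonnegative boxes with at most one positive lower bound. We give an exact formula in every degree that allows four intervals with zero in their interior, four further intervals that exclude zero, and any number of intervals ending at zero. For the quadrilinear monomial it simplifies to five short expressions that cover all boxes. Two additional arguments settle all boxes in degree five. The proof rests on an identity, valid for every mixed-sign box, that expresses the volume through envelopes of nonnegative functions.
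\end{abstract}

\section{Introduction}

Global solvers for mixed-integer nonlinear programs break a model into elementary functions and relax the graph of each over the current box \cite{Mc}. Products of variables are among the most frequent of these functions. Their factors are often auxiliary variables, whose intervals can lie anywhere relative to zero. The tightest convex relaxation of a product is
\[
\PH^n=\conv\{(x_1\cdots x_n,\mathbf x): x_i\in[a_i,b_i],\ i=1,\dots,n\},\qquad a_i<b_i .
\]
This is a polytope whose vertices lie over the corners of the box \cite{Ri}.

\subsection{Volume as a benchmark for relaxations}

Lee and Morris \cite{LM} proposed comparing relaxations by volume; see \cite{LSS18} for a survey. For a monomial, the reference value in such a comparison is $\vol_{n+1}(\PH^n)$. Meyer and Floudas \cite{MF1,MF2} found the facets of $\PH^3$. For larger $n$, inequality descriptions are known on special boxes, such as $[-1,1]^n$ and $[1,b]^n$ \cite{TRX,AGX,XAG}. Relaxations of $\PH^4$ were compared computationally in \cite{CLL}, and a list of inequalities for its nonnegative case, due to Balram, is reported in \cite{CL}.

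\subsection{Earlier volume results}

Write $c_i=(a_i+b_i)/2$, $\ell_i=(b_i-a_i)/2$ and $r_i=|c_i|/\ell_i$, and label the variables so that
\begin{equation}\label{om}
r_1\le r_2\le\dots\le r_n. \tag{$\Omega$}
\end{equation}
Speakman and Lee \cite{SL} computed $\vol_4(\PH^3)$ for nonnegative bounds, and Speakman and Averkov \cite{SA} gave a second proof by mixed volumes. Makhoul and Speakman removed the sign restriction. Their six cases can be condensed as follows.

\begin{theorem}[Theorem 6 in \cite{MS}, restated]\label{t:MS}
Under \eqref{om},
\[
\vol_4(\PH^3)=\tfrac83\,\ell_1^2\ell_2^2\ell_3^2\Bigl(\sum_{i=1}^3\max\{r_i,1\}+\max\bigl\{r_2+r_3,\ \tfrac12(1+r_1+r_2+r_3),\ 1\bigr\}\Bigr).
\]
\end{theorem}

They leave higher degrees open. Lee, Skipper and Speakman \cite{LSS26} have since found the volume for every $n$ when $a_1=\dots=a_{n-1}=0\le a_n$, extending the case $\mathbf a=\mathbf 0$ of \cite{LSS18}. To our knowledge, no formula for general boxes is known for any $n\geq4$.

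\subsection{Our contribution}

Say that the $i$th interval \emph{straddles} zero if $r_i<1$, \emph{ends at} zero if $r_i=1$, and \emph{excludes} zero if $r_i>1$.
\begin{enumerate}
\item Theorem~\ref{t:main} gives the volume for every $n$ when at most four intervals straddle zero and at most four exclude it. This class contains the boxes of both \cite{MS} and \cite{LSS26}.
\item Theorem~\ref{t:four} gives a closed form for $n=4$ on every box.
\item Theorem~\ref{t:five} supplies the two sign patterns still needed to cover every box for $n=5$. These two formulae are explicit finite sums, but are less compact.
\end{enumerate}
The underlying identity, Proposition~\ref{p:id}, holds for all mixed-sign boxes. For $n\ge6$ we do not evaluate its terms on every box.

\subsection{Organization}

Sections~\ref{s:not} and~\ref{s:back} fix notation and recall facts on envelopes. Section~\ref{s:geo} describes the geometry, Section~\ref{s:pre} proves the preliminary results, and Section~\ref{s:main} contains the formulae. Section~\ref{s:con} lists open questions. The appendix holds the quadrilinear algebra and two lemmas for degree five.

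\section{Notation}\label{s:not}

Assume \eqref{om}. Let $M=\{1,\dots,m\}$ index the straddling intervals and let $N=\{m+1,\dots,n\}$. Put
\[
p_i=\frac{|1-r_i|}{1+r_i},\qquad p_S=\prod_{i\in S}p_i,\qquad x^+=\max\{x,0\}.
\]
Then $1\ge p_1\ge\dots\ge p_m>0$ and $0\le p_{m+1}\le\dots\le p_n<1$. Sets are identified with their $0/1$ vectors, $ij$ abbreviates $\{i,j\}$, and $p$ also denotes the function $S\mapsto p_S$. We write a vertex of $[0,1]^n$ as $(A,B)$ with $A\subseteq M$ and $B\subseteq N$, and call $A$ its \emph{pattern}. The set of neighbors of $A$ is $D_A=\{A\triangle i:i\in M\}$.

Let $D=\{A_0,\dots,A_d\}$ be an affinely independent set of patterns. We always order it so that the numbers $\alpha_s=p_{A_s}$ are nonincreasing. For $J\subseteq N$, define
\begin{equation}\label{e:U}
U(D,J)=\sum_{s=0}^d\sum_{B\subseteq J}\frac{(s+|B|)!}{s!}\,\frac{(d-s+|J\sm B|)!}{(d-s)!}\,\alpha_sp_B,\qquad U(J)=U(\{\emptyset\},J).
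\end{equation}

\section{Background}\label{s:back}

Let $V\subset\mathbb Z^d$ be finite and $h:V\to\R$. The concave envelope $\hat h(\mathbf y)$ is the largest expectation of $h$ over distributions on $V$ with mean $\mathbf y$. A \emph{majorant} is an affine function $L$ with $L\ge h$ on $V$. Its \emph{contact set} is $\{v:L(v)=h(v)\}$. A \emph{cell} is a contact set $\sigma$ with the same affine hull as $V$, and $L_\sigma$ is the affine function interpolating $h$ on $\sigma$. The \emph{lower cells} of $h$ are the cells of $-h$; for these too, $L_\sigma$ interpolates $h$.

When $V$ is full-dimensional, put
\[
\nu(\sigma)=d!\vol_d(\conv\sigma),\qquad I(h)=(d+1)!\int_{\conv V}\hat h .
\]
A simplex is \emph{unimodular} if $\nu=1$. For $d=0$ we set $\nu=1$ and $I(h)=h(0)$. The convex hull of the graph of $h$ has volume $(I(h)+I(-h))/(d+1)!$.

\begin{theorem}[see {\cite[Chapter 7]{GKZ}} and {\cite[Chapters 2 and 5]{DRS}}]\label{t:sub}
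Let $V$ be full-dimensional.
\begin{enumerate}
\item[(i)] The convex hulls of the cells subdivide $\conv V$, and $\hat h=L_\sigma$ on $\conv\sigma$.
\item[(ii)] $I(h)$ is the maximum of $\sum_\sigma\nu(\sigma)\sum_{v\in\sigma}h(v)$ over the triangulations of $V$. In particular, $I$ is convex and piecewise linear.
\item[(iii)] For $g:V\to\R$ and small $\varepsilon>0$, we have $I(h+\varepsilon g)=I(h)+\varepsilon\sum_\sigma I(g|_\sigma)$, where $\sigma$ runs over the cells of $h$.
\end{enumerate}
\end{theorem}

A dissection of $\conv V$ into simplices \emph{fits} $h$ if the vertex set of each simplex lies in a cell. A sum of the form $\sum_\sigma\nu(\sigma)\psi(L_\sigma)$ has the same value over the cells as over any fitting dissection.

We often use the \emph{exchange principle}: if $u+v=u'+v'$ and $h(u)+h(v)<h(u')+h(v')$, then no cell contains both $u$ and $v$. The same holds for two longer sums with equally many terms.

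Finally, let $H$ be one of the two parity classes of subsets of $M$. By \cite{Je}, the polytope $\conv H$ and the simplices $\conv(\{A\}\cup D_A)$, $A\notin H$, cover $[0,1]^M$ and have disjoint interiors. The first of these is full-dimensional exactly when $m\ge3$.

\section{Geometric insight}\label{s:geo}

Change signs so that every $c_i\ge0$, as in \cite{MS}, and divide $x_i$ by $c_i+\ell_i$. The $i$th interval becomes $[-p_i,1]$ for $i\in M$ and $[p_i,1]$ for $i\in N$. Map it affinely onto $[0,1]$, sending $1$ to $0$. On the vertices the monomial is now $f(A,B)=(-1)^{|A|}p_Ap_B$, and
\begin{equation}\label{e:vol}
\vol_{n+1}(\PH^n)=\frac{\Phi}{(n+1)!}\prod_{i=1}^n2\ell_i^2(1+r_i),\qquad \Phi=I(f)+I(-f).
\end{equation}

Suppose $m\geq1$. Then $f$ and $-f$ are the two functions $h_H$, where $h_H(A,B)=p_Ap_B$ if $A$ is in the parity class $H$, and $h_H(A,B)=-p_Ap_B$ otherwise. Call a vertex \emph{positive} or \emph{negative} accordingly.

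If all negative vertices are lowered by a large amount $t$, the envelope splits into independent pieces: the \emph{core} $H\times2^N$ and the \emph{corners} $(\{A\}\cup D_A)\times2^N$, $A\notin H$. We then let $t$ decrease to $0$. Each change in the subdivision comes from a cell of positive vertices and a cell of negative vertices that lie in complementary coordinate subspaces. The time of the change depends on that pair alone. The changes can therefore be summed without knowing their order.

\section{Preliminary results}\label{s:pre}

\subsection{Assumptions}\label{s:gen}

Call $(p_i)\in(0,1)^n$ \emph{generic} if its entries are algebraically independent over $\mathbb Q$. Distinct monomials then satisfy no rational linear relation, so all cells of $\pm p$, of $\pm f$ and of their restrictions are simplices.

Every parameter vector is a limit of generic ones. Along a subsequence all these cells are constant. Their majorants converge to majorants, so the cells form fitting dissections at the limit. It is thus enough to prove identities between sums $\sum\nu(\sigma)\psi(L_\sigma)$, with $\psi$ continuous, for generic parameters.

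\subsection{Computing the upper cells of $p$}

A \emph{path} of $(D,J)$ is a sequence of vertices from $(A_0,\emptyset)$ to $(A_d,J)$ in which each step either replaces $A_s$ by $A_{s+1}$ or adds one element of $J$. There are $(d+|J|)!/d!$ paths. The next lemma is an instance of the theory of supermodular envelopes \cite{Lo,TRX}.

\begin{lemma}\label{l:path}
The paths form a triangulation of $\conv D\times[0,1]^J$ into simplices of equal volume, and it fits $p$. The sum of $p$ over all vertices of all paths is $U(D,J)$.
\end{lemma}
\begin{proof}
Identify $\conv D$ with $\{1\ge z_1\ge\dots\ge z_d\ge0\}$. The paths become the simplices obtained by ordering all $d+|J|$ coordinates.

Among the optimal distributions with a given mean, take one maximizing the expectation of $(s+|B|)^2$. Suppose it charges $(A_s,B)$ and $(A_{s'},B')$, with $s\le s'$, and that these are incomparable in the product order. Shift equal mass from them to $(A_s,B\cap B')$ and $(A_{s'},B\cup B')$. The mean is unchanged and the second moment increases. The objective changes by a positive multiple of
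\[
(1-p_{B\sm B'})(\alpha_sp_{B\cap B'}-\alpha_{s'}p_{B'})\ge0 .
\]
This contradiction shows that the support lies on a path, so the triangulation fits. The coefficient in \eqref{e:U} counts the paths through $(A_s,B)$.
\end{proof}

For $m=3$, let $\mathcal D$ consist of the two parity classes, which are tetrahedra. For $m=4$, a class $H$ spans a cross-polytope with antipodal pairs $\{A,M\sm A\}$. Let $O$ be whichever of $\emptyset$ and $\{1\}$ lies in $H$, and let $O'=M\sm O$. Form the eight simplices consisting of $O$, $O'$ and one member of each other pair. Let $\mathcal D$ consist of the sixteen simplices from the two classes. In both cases $\nu(D)=2$ for $D\in\mathcal D$, since $\nu(H)=m!-2^{m-1}$.

\begin{lemma}\label{l:core}
Let $m\in\{3,4\}$ and $J\subseteq N$. The paths of $(D,J)$, for $D\in\mathcal D$ with $D\subseteq H$, form a dissection fitting $p$ on $H\times2^J$. Each has $\nu=2$.
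\end{lemma}
\begin{proof}
For $m=3$ this is Lemma~\ref{l:path}. Let $m=4$, and let $\{A,A'\}$ be another antipodal pair. We have $p_Op_{O'}=p_Ap_{A'}$, and $O$ maximizes $p$ on $H$. Hence $p_O-p_A\ge p_{A'}-p_{O'}\ge0$.

Suppose an optimal distribution charges $(A,B)$ and $(A',B')$, labeled so that $p_B\ge p_{B'}$. Shifting mass to $(O,B)$ and $(O',B')$ preserves the mean and does not lower the objective. So an optimal distribution with the most mass on the patterns $O,O'$ is supported on one set $D\times2^J$. Now apply Lemma~\ref{l:path}.
\end{proof}

\subsection{Computing the lower cells of $p$}

For $K\subseteq N$, let $\Lambda(K)=-I(-p|_{2^K})$. Let $\Theta(K)$ be the multiset of intercepts $L_\tau(\emptyset)$ of the lower cells $\tau$ of $p$ on $2^K$, each repeated $\nu(\tau)$ times.

We define lists $\mathcal L(K)$ of $|K|!$ simplices, starting from $\mathcal L(\emptyset)=\{\{\emptyset\}\}$. Let $e=\min K$ and $K'=K\sm e$. Then $\mathcal L(K)$ consists of the sets
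\begin{equation}\label{e:join}
\{S\cup e:S\in\sigma\}\cup\{J\cup T:T\in\tau\},\qquad J\subseteq K',\quad\sigma\in\mathcal L(J),\quad\tau\in\mathcal L(K'\sm J),
\end{equation}
with one modification. Call $K$ \emph{exceptional} if $K=\{e<i<j<k\}$ and $p_e>p_ip_j$. In that case delete the sets that contain both of the vertices $e$ and $ijk$. Insert instead the eight sets consisting of $ek$, $ij$ and one vertex from each of $\{e,ijk\}$, $\{ei,jk\}$ and $\{ej,ik\}$.

The following condition holds whenever at most four intervals exclude zero, because its left-hand sides then vanish:
\begin{equation}\label{lac}
p_i\le p_{i+1}p_{i+2}\cdots p_{n-1}\qquad(m<i\le n-4). \tag{L}
\end{equation}

\begin{lemma}\label{l:low}
Assume \eqref{lac} and let $K\subseteq N$. Then $\mathcal L(K)$ is a unimodular triangulation fitting $-p$. Consequently $\Theta(K)=\{L_\tau(\emptyset):\tau\in\mathcal L(K)\}$. Also $\Lambda(\emptyset)=1$ and
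\begin{equation}\label{e:Lam}
\Lambda(K)=\sum_{J\subseteq K'}\Bigl(|K'\sm J|!\,p_e\Lambda(J)+|J|!\,p_J\Lambda(K'\sm J)\Bigr)-\epsilon(K),
\end{equation}
where $\epsilon(K)=4(1-p_k)(p_e-p_ip_j)^+$ if $K=\{e<i<j<k\}$, and $\epsilon(K)=0$ if $|K|\ne4$.
\end{lemma}
\begin{proof}
Perturb $p_n,p_{n-1},\dots,p_{m+1}$ in turn to nearby generic values. Do this so that each valid inequality $p_e\le p_T$, with $T\subseteq\{e+1,\dots,n\}$, becomes strict. The lists do not change, so we may assume genericity. We use induction on $|K|$.

For $S,T\subseteq K'$ and $j\in S\sm T$, moving $j$ from $S\cup e$ to $T$ lowers $p_{S\cup e}+p_T$ by
\begin{equation}\label{e:ex}
(1-p_j)(p_T-p_ep_{S\sm j}).
\end{equation}

\textbf{Case 1: $K$ is not exceptional.} Then $p_T\ge p_{K'\sm j}>p_e$. This follows from the ordering if $|K|\le3$, from the case assumption if $|K|=4$, and from \eqref{lac} if $|K|\ge5$. By exchange, $S\subseteq T$ whenever $S\cup e$ and $T$ share a lower cell.

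Given a lower cell, let $J$ be the union of its sets $S$. The cell lies in the union of the faces $\{S\cup e:S\subseteq J\}$ and $\{T:J\subseteq T\subseteq K'\}$. It has $|K|+1$ affinely independent vertices, so it meets each face in a lower cell of that face. Thus it has the form \eqref{e:join}. The sets \eqref{e:join} are unimodular, and there are $\sum_J|J|!\,|K'\sm J|!=|K|!$ of them. By volume, all occur.

\textbf{Case 2: $K$ is exceptional.} Rename its elements $1,2,3,4$. Then \eqref{e:ex} is positive unless $S=\{j\}$ and $T=K'\sm j$. The sums of $p$ over the pairs $\{1,234\}$, $\{12,34\}$ and $\{13,24\}$ exceed the sum over $\{14,23\}$ by the positive numbers
\[
(1-p_4)(p_1-p_2p_3),\qquad(p_4-p_2)(p_3-p_1),\qquad(p_4-p_3)(p_2-p_1).
\]
So no lower cell contains one of these three pairs. As in Case 1, a cell not containing $\{14,23\}$ has the form \eqref{e:join}.

In any cube, exchange shows that the bottom vertex shares lower cells only with its neighbors, and so lies in exactly one. The same holds for the top vertex. Hence exactly one set \eqref{e:join} for each $J$ contains $\{1,234\}$, namely
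\[
\{1,234\}\cup\{1j:j\in J\}\cup\{K'\sm j:j\in K'\sm J\}.
\]
This leaves sixteen candidates.

A cell containing $\{14,23\}$ avoids $4$ and $123$, by exchange and the inequality $p_4+p_2p_3>p_2+p_3p_4$. Its other vertices $T\subseteq K'$ contain $4$, and its other vertices $S\cup1$ have $S\subseteq23$. So it is one of the eight inserted sets. These are unimodular, since they split into equal parts the cross-polytope that the eight deleted sets fill. By volume, all $24$ candidates occur.

Summing $p$ over the vertices of the sets \eqref{e:join} gives the sum in \eqref{e:Lam}. The modification lowers it by $4(p_1+p_{234}-p_{14}-p_{23})=\epsilon(K)$.
\end{proof}

\subsection{Putting it together}

For $m\ge1$ and $A\subseteq M$, define
\begin{equation}\label{e:C}
C(A)=\sum_{J\subseteq N}\Bigl(|N\sm J|!\;U(D_A,J)-\frac{(m-1+|J|)!}{(m-1)!}\,p_Ap_J\Lambda(N\sm J)\Bigr).
\end{equation}
For $m\ge3$, let $\mathcal T(H,J)$ be the set of cells of $p$ on $H\times2^J$, and let $\Gamma(H)=I(p|_{H\times2^N})$. For $m\le2$, let $\mathcal T(H,J)=\emptyset$ and $\Gamma(H)=0$.

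\begin{proposition}\label{p:id}
For every box with $m\ge1$ and each parity class $H$,
\[
I(h_H)=\Gamma(H)+\sum_{A\notin H}\Bigl(C(A)+\sum_{J\subseteq N}\ \sum_{\sigma\in\mathcal T(H,J)}\ \sum_{\theta\in\Theta(N\sm J)}\nu(\sigma)\bigl(-L_\sigma(A,J)-p_Ap_J\theta\bigr)^+\Bigr).
\]
\end{proposition}
\begin{proof}
Assume genericity. Let $\chi$ be the indicator of the negative vertices, and put $h_t=h_H-t\chi$ and $\varphi(t)=I(h_t)$ for $t\ge0$. The function $\varphi$ is convex and piecewise linear. If $\varphi_\infty$ is the affine function agreeing with it for large $t$, then
\begin{equation}\label{e:kink}
\varphi(0)=\varphi_\infty(0)+\sum_{t>0}t\,\bigl(\varphi'(t+)-\varphi'(t-)\bigr).
\end{equation}

\textbf{Step 1: contact sets.} Let $L$ be a majorant of $h_t$, and let $J=\{i\in N:\partial_iL<0\}$. Adding an element to $B$ strictly decreases $h_t(A,B)$ when $A\in H$, and strictly increases it otherwise. Therefore
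\begin{equation}\label{e:shape}
B\subseteq J\ \text{ at positive contact vertices},\qquad B\supseteq J\ \text{ at negative contact vertices}.
\end{equation}
At a negative contact vertex, $L(A,B)<0<L(A\triangle i,B)$ for all $i\in M$. So $A=\{i\in M:\partial_iL<0\}$, and all negative contact vertices have the same pattern.

\textbf{Step 2: large $t$.} The affine functions $0$ and $\|\mathbf y_M-A\|_1-1$, $A\notin H$, majorize $-\chi$. Their contact sets are the core and the corners, whose hulls cover the cube. Apply Theorem~\ref{t:sub}(iii) to $-\chi+h_H/t$. It shows that $\varphi_\infty(0)$ is $\Gamma(H)$ plus the sum of the values of $I$ for $h_H$ restricted to the corners.

Statement \eqref{e:shape} also holds within the corner at $A$. A cell there has $n+1$ affinely independent vertices. At most $m+|J|$ are positive and at most $|N\sm J|+1$ are negative, so both bounds are attained. The cell is thus the union of a path of $(D_A,J)$ and a set
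\[
\tau^{A,J}=\{(A,J\cup T):T\in\tau\},
\]
where $\tau$ is a lower cell of $p$ on $2^{N\sm J}$. The path together with $(A,J)$ is a unimodular simplex in $\R^{M\cup J}$, so the union has normalized volume $\nu(\tau)$. The total over all such unions is
\[
\sum_{J\subseteq N}\frac{(m-1+|J|)!}{(m-1)!}\,|N\sm J|!=\frac{n!}{m!},
\]
which is the normalized volume of the corner. Hence all of them are cells. Summing their vertex values with weights $\nu(\tau)$ gives $C(A)$.

\textbf{Step 3: possible jumps.} By Theorem~\ref{t:sub}(iii), the jump of $\varphi'$ at $t$ is the sum of $I(\chi|_\omega)+I(-\chi|_\omega)$ over the cells $\omega$ of $h_t$. Each term is the normalized $(n+1)$-dimensional volume of $\conv\{(v,\chi(v)):v\in\omega\}$.

By Step 1, the positive part of $\omega$ lies in $\R^{M\cup J}$ and the negative part lies in $(A,J)+\R^{N\sm J}$. The term vanishes unless both parts affinely span these spaces. If they do, then $\omega=\sigma\cup\tau^{A,J}$, where $\sigma\in\mathcal T(H,J)$ and $\tau$ is a lower cell on $2^{N\sm J}$. The term then equals $\nu(\sigma)\nu(\tau)$. Evaluating $L_\omega$ at the common point $(A,J)$ of the two spaces gives
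\begin{equation}\label{e:t}
t=-L_\sigma(A,J)-p_Ap_JL_\tau(\emptyset).
\end{equation}

\textbf{Step 4: every possible jump occurs.} Take any $A\notin H$, $J$, $\sigma$ and $\tau$ for which \eqref{e:t} is positive. Define
\[
L(\mathbf y)=L_\sigma(\mathbf y_M,\mathbf y_J)+p_Ap_J\bigl(L_\tau(\emptyset)-L_\tau(\mathbf y_{N\sm J})\bigr).
\]
For $i\in J$, some vertex of $\sigma$ contains $i$, and removing $i$ from it shows that $\partial_iL_\sigma<0$. For $i\in N\sm J$, some vertex of $\tau$ omits $i$, and adding $i$ shows that $\partial_iL_\tau<0$. So $L$ has negative slopes on $J$ and positive slopes on $N\sm J$. For $A'\in H$ and $B\subseteq N$ it follows that
\begin{align*}
L(A',B)&\ge L_\sigma(A',B\cap J)\ge h_t(A',B\cap J)\ge h_t(A',B),\\
L(A,B)&\ge L(A,B\cup J)=-t-p_Ap_JL_\tau(B\sm J)\ge h_t(A,B\cup J)\ge h_t(A,B).
\end{align*}
Equality holds throughout exactly on $\sigma\cup\tau^{A,J}$.

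As in Step 1, these inequalities force $L$ to increase along every edge in an $M$-direction that leads away from $A$. For another pattern $A'\notin H$, choose $i\in A\triangle A'$. Then $L(A',B)>L(A'\triangle i,B)>0>h_t(A',B)$. So $L$ is a majorant and $\sigma\cup\tau^{A,J}$ is a cell of $h_t$.

Substituting Steps 2--4 into \eqref{e:kink} proves the identity.
\end{proof}

\section{Main Results}\label{s:main}

For $m\in\{3,4\}$, each applicable row of Table~\ref{tab} assigns to $D\in\mathcal D$ a pattern $A=\frac12\sum_s\beta_sA_s$ and a vector $\kappa$. For $m=4$ we take $A_0=O$ and $A_4=O'$. The three sets $A_s\triangle O$, $s=1,2,3$, then form either a \emph{triangle} $\{ij,ik,jk\}$ or a \emph{star} $\{ij,ik,il\}$.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
$D$ & $(\beta_0,\dots,\beta_m)$ & $(\kappa_1,\dots,\kappa_m)$\\ \hline
$m=3$ & $(-1,1,1,1)$ & $(-1,0,1)$\\
$m=4$, triangle & $(-1,1,1,1,0)$ & $(-1,0,1,2)$\\
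 & $(1,-1,-1,1,2)$ & $(1,0,-1,0)$\\
$m=4$, star & $(0,-1,1,1,1)$ & $(0,-1,0,1)$\\
 & $(2,-1,-1,-1,3)$ & $(2,1,0,-1)$\\ \hline
\end{tabular}
\caption{The patterns that contribute to $R$. Here $\kappa_u=\beta_0+\dots+\beta_{u-1}$.}\label{tab}
\end{table}

For a chain $\mathcal B=(B_1\subseteq\dots\subseteq B_m\subseteq J)$ of subsets of $N$, let $\mathcal B!=|B_1|!\,|B_2\sm B_1|!\cdots|J\sm B_m|!$. Define
\[
R=\sum_{D\in\mathcal D}\ \sum_{(A,\kappa)}\ \sum_{\mathcal B}\mathcal B!\sum_{\theta\in\Theta(N\sm J)}\Bigl(-\sum_{u=1}^m\kappa_u(\alpha_{u-1}-\alpha_u)p_{B_u}-2p_J(\alpha_m+p_A\theta)\Bigr)^+ .
\]

\begin{theorem}\label{t:main}
Let $n$ be arbitrary, assume \eqref{om}, and suppose that $m\le4$ intervals straddle zero. Then
\[
\vol_{n+1}(\PH^n)=\frac{\prod_{i=1}^n2\ell_i^2(1+r_i)}{(n+1)!}\times
\begin{cases}
U(N)-\Lambda(N),& m=0,\\[2pt]
\sum_{A\subseteq M}C(A),& m=1,2,\\[2pt]
\sum_{A\subseteq M}C(A)+2\sum_{D\in\mathcal D}U(D,N)+R,& m=3,4,
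\end{cases}
\]
with $U$ and $C$ given by \eqref{e:U} and \eqref{e:C}. If at most four intervals exclude zero, or more generally if \eqref{lac} holds, then $\Lambda$ and $\Theta$ are given explicitly by Lemma~\ref{l:low}.
\end{theorem}
\begin{proof}
We use \eqref{e:vol}. The case $m=0$ follows from Lemma~\ref{l:path}. Otherwise add the identities of Proposition~\ref{p:id} for the two classes. This settles $m=1,2$.

For $m=3,4$, Lemma~\ref{l:core} lets us replace $\mathcal T(H,J)$ by paths, and gives $\sum_H\Gamma(H)=2\sum_DU(D,N)$. Let a path $\sigma$ of $(D,J)$ step from $(A_{u-1},B_u)$ to $(A_u,B_u)$ for $u=1,\dots,m$. There are $\mathcal B!$ paths with these steps. If $A$ has barycentric coordinates $\beta/2$ with respect to $D$, and $\kappa$ is the vector of partial sums of $\beta$, then
\[
2L_\sigma(A,J)=2\alpha_mp_J+\sum_{u=1}^m\kappa_u(\alpha_{u-1}-\alpha_u)p_{B_u}.
\]
So $A$ contributes only if some $\kappa_u$ is negative.

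For $m=3$, the vectors $\beta$ of the four patterns outside $H$ are the permutations of $(-1,1,1,1)$. For a triangle $\{ij,ik,jk\}$, the patterns with $A\triangle O=ijk$, $i$, $l$, $ijl$ have
\[
\beta=(-1;1,1,1;0),\quad(1;1,1,-1;0),\quad(3;-1,-1,-1;2),\quad(1;1,-1,-1;2).
\]
Permuting the middle entries gives all eight patterns. Complementation turns triangles into stars and reverses these vectors. The vectors with a negative partial sum are exactly those in Table~\ref{tab}.
\end{proof}

In degree four the hypotheses always hold, and the sums can be carried out. Put
\begin{gather*}
Q=r_2r_3+r_2r_4+r_3r_4,\qquad \xi_\pm=r_2+r_3\pm r_1-1,\qquad \zeta=r_1+r_2+r_3+r_4-1-Q,\\
\omega_2=r_1r_2-r_3r_4,\qquad\omega_3=r_1r_3-r_2r_4,\qquad\omega_4=r_1r_4-r_2r_3 .
\end{gather*}

\begin{theorem}\label{t:four}
For every box labeled according to \eqref{om}, we have $\vol_5(\PH^4)=\frac{16}{15}\,\ell_1^2\ell_2^2\ell_3^2\ell_4^2\,W$, where $W$ is as follows.
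\begin{enumerate}
\item If $r_1\ge1$, then $W=10Q+r_1(3r_2+5r_3+5r_4)+3+2(r_1r_2+r_1r_3-r_2r_3-1)^+$.
\item If $r_1<1\le r_2$, then $W=10Q+3r_2+5r_3+5r_4+3$.
\item If $r_2<1\le r_3$, then $W=10r_3r_4+(r_2+2)(5r_3+5r_4+2)$.
\item If $r_3<1\le r_4$, then
\begin{multline*}
W=20r_4+8r_3+4r_2+6+\sum_\pm\Bigl[r_4(\xi_\pm)^+ +\bigl(\tfrac12(r_4-1)\xi_\pm+r_2r_3\pm r_1\bigr)^+\\
+\bigl((r_4-1)\xi_\pm+(r_2\pm r_1)(1+r_3)\bigr)^+\Bigr].
\end{multline*}
\item If $r_4<1$, then
\[
W=26+4Q+\sum_{i<j<k}\sum_\pm(r_j+r_k\pm r_i-1)^+ +\tfrac12\sum_{l=2}^4(\zeta+\omega_l)^+ +\tfrac12(\zeta+\omega_2+\omega_3+\omega_4)^+ .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
These are the cases $m=0,\dots,4$ of Theorem~\ref{t:main}, with $W=\frac18\Phi\prod_i(1+r_i)$. The evaluation is given in Appendix~\ref{a:four}.
\end{proof}

In degree five, Theorem~\ref{t:main} is explicit whenever $1\le m\le4$. For the two remaining cases, define
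\[
\mu_s(\mathbf z)=\min\{p_{S_1}+\dots+p_{S_s}:\ S_1,\dots,S_s\in\{0,1\}^5,\ S_1+\dots+S_s=\mathbf z\}.
\]
Let $E_s$ and $E_s^\circ$ be the sums of $\mu_s$ over $\{0,\dots,s\}^5$ and $\{1,\dots,s-1\}^5$, respectively.

\begin{theorem}\label{t:five}
Let $n=5$ and assume \eqref{om}. If $m=0$, then \eqref{e:vol} holds with
\[
\Phi=U(N)-(E_3+E_3^\circ)+6(E_2+E_2^\circ)-15E_1 .
\]
If $m=5$, then it holds with
\[
\Phi=4\prod_{i=1}^5(1+p_i)+\sum_H\sum_\sigma\nu(\sigma)\Bigl(\sum_{S\in\sigma}p_S+\sum_{A\notin H}\bigl(-L_\sigma(A)-p_A\bigr)^+\Bigr).
\]
Here $\sigma$ runs over the simplices in $H$ specified by Lemma~\ref{l:half}. Ties are broken as at any sufficiently close generic vector with $p_1>\dots>p_5$.
\end{theorem}
\begin{proof}
For $m=0$, combine Theorem~\ref{t:main} with Lemma~\ref{l:uni}. For $m=5$, use Proposition~\ref{p:id} with $N=\emptyset$. Then $\Theta(\emptyset)=\{1\}$ and $C(A)=\sum_ip_{A\triangle i}-p_A$. Lemma~\ref{l:half} and Section~\ref{s:gen} provide the fitting dissections.
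\end{proof}

\subsection{Examples}

Append the interval $[-1,3]$ to the box $[3,7]\times[-2,4]\times[-3,-1]$ considered in \cite{MS}. After sorting, $\mathbf r=(\frac13,\frac12,2,\frac52)$ and the half-lengths are $3,2,1,2$. Case 3 of Theorem~\ref{t:four} gives $W=445/4$, so the volume is $17088$.

On $[-1,2]^3\times[0,1]\times[1,2]$ we have $m=3$ and $(p_i)=(\frac12,\frac12,\frac12,0,\frac12)$. The three summands in Theorem~\ref{t:main} are $2649/16$, $105$ and $109/8$. The volume is $13641/80$.

\subsection{Comparison with the earlier formulae}

Let the fourth interval shrink to the point $1$. Then $\vol_4(\PH^3)=\frac8{15}\ell_1^2\ell_2^2\ell_3^2\lim_{r_4\to\infty}W/r_4$, and Cases 1--4 of Theorem~\ref{t:four} return Theorem~\ref{t:MS}.

For the boxes of \cite{LSS26}, we have $U(N)=n!+(n-1)!\,p_n$, and \eqref{e:Lam} gives $\Lambda(N)=1+np_n$. The volume is therefore
\[
\frac{b_1^2\cdots b_{n-1}^2(b_n-a_n)}{(n+1)!}\Bigl((n!-1)b_n+\bigl((n-1)!-n\bigr)a_n\Bigr).
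\]

\section{Conclusions and further work}\label{s:con}

The hull volume is now determined on all boxes up to degree five, and on a large family of boxes in each higher degree. By Proposition~\ref{p:id}, two ingredients are missing for the remaining boxes: the lower cells of $p$ on a cube when \eqref{lac} fails, and the upper cells of $p$ on $H\times2^J$ for $m\ge5$. Theorem~\ref{t:four} also provides the baseline for an analytic comparison of the quadrilinear relaxations in \cite{CLL}, whose volumes we have not computed.

\begin{thebibliography}{99}\small
\bibitem{AGX} W. Adams, A. Gupte and Y. Xu. Error bounds for monomial convexification in polynomial optimization. \emph{Math. Program.} 175, 2019.
\bibitem{BR} M. Beck and S. Robins. \emph{Computing the Continuous Discretely}. Springer, 2007.
\bibitem{CLL} S. Cafieri, J. Lee and L. Liberti. On convex relaxations of quadrilinear terms. \emph{J. Global Optim.} 47, 2010.
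\bibitem{CL} A. Costa and L. Liberti. Relaxations of multilinear convex envelopes: dual is better than primal. In \emph{Experimental Algorithms}, Springer, 2012.
\bibitem{DRS} J. De Loera, J. Rambau and F. Santos. \emph{Triangulations}. Springer, 2010.
\bibitem{GKZ} I. Gelfand, M. Kapranov and A. Zelevinsky. \emph{Discriminants, Resultants, and Multidimensional Determinants}. Birkh\"auser, 1994.
\bibitem{Je} R. Jeroslow. On defining sets of vertices of the hypercube by linear inequalities. \emph{Discrete Math.} 11, 1975.
\bibitem{LM} J. Lee and W. Morris. Geometric comparison of combinatorial polytopes. \emph{Discrete Appl. Math.} 55, 1994.
\bibitem{LSS18} J. Lee, D. Skipper and E. Speakman. Algorithmic and modeling insights via volumetric comparison of polyhedral relaxations. \emph{Math. Program.} 170, 2018.
\bibitem{LSS26} J. Lee, D. Skipper and E. Speakman. On the convex hull of the graph of a simple monomial. arXiv:2605.01493, 2026.
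\bibitem{Lo} L. Lov\'asz. Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}, Springer, 1983.
\bibitem{MS} L. Makhoul and E. Speakman. Volume formulae for the convex hull of the graph of a trilinear monomial: a complete characterization for general box domains. arXiv:2512.13964, 2025; doi:10.1287/ijoo.2025.0118.
\bibitem{Mc} G. McCormick. Computability of global solutions to factorable nonconvex programs: Part I. \emph{Math. Program.} 10, 1976.
\bibitem{MF1} C. Meyer and C. Floudas. Trilinear monomials with mixed sign domains: facets of the convex and concave envelopes. \emph{J. Global Optim.} 29, 2004.
\bibitem{MF2} C. Meyer and C. Floudas. Trilinear monomials with positive or negative domains: facets of the convex and concave envelopes. In \emph{Frontiers in Global Optimization}, 2004.
\bibitem{Ri} A. Rikun. A convex envelope formula for multilinear functions. \emph{J. Global Optim.} 10, 1997.
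\bibitem{SA} E. Speakman and G. Averkov. Computing the volume of the convex hull of the graph of a trilinear monomial using mixed volumes. arXiv:1810.12625.
\bibitem{SL} E. Speakman and J. Lee. Quantifying double McCormick. \emph{Math. Oper. Res.} 42, 2017.
\bibitem{TRX} M. Tawarmalani, J.-P. Richard and C. Xiong. Explicit convex and concave envelopes through polyhedral subdivisions. \emph{Math. Program.} 138, 2013.
\bibitem{XAG} Y. Xu, W. Adams and A. Gupte. Polyhedral analysis of symmetric multilinear polynomials over box constraints. arXiv:2012.06394.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{The evaluation in degree four}\label{a:four}

Put $s=p_3+p_4$ and $P=p_3p_4$, and let $e_1,e_2,e_3$ be the elementary symmetric polynomials in $p_2,p_3,p_4$. From \eqref{e:Lam}, $\Lambda(i)=1+p_i$, $\Lambda(ij)=1+2p_i+2p_j+p_ip_j$, and
\[
\Lambda(234)=1+3e_1+3e_2+e_3+2(p_2+P).
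\]

\textbf{Cases $m=0,1,2$.} Equations \eqref{e:U} and \eqref{e:Lam} give
\begin{align*}
U(1234)&=24+6e_1+4e_2+6e_3+p_1(6+4e_1+6e_2+24e_3),\\
\Lambda(1234)&=1+4e_1+9e_2+16e_3+p_1(16+9e_1+4e_2+e_3)+2(1+p_1)(p_2+P)-\epsilon(1234).
\end{align*}
Let $G=23+2s-7P-p_2(5s+10P)$. Subtracting these expressions for $m=0$, and expanding \eqref{e:C} for $m=1,2$, we obtain
\[
\Phi=\begin{cases}
G+p_1\bigl(-10-5s+p_2(2s+23P-7)\bigr)+4(1-p_4)(p_1-p_2p_3)^+,&m=0,\\
(1+p_1)G,&m=1,\\
(1+p_1)\bigl(23+2s-7P+p_2(11+4s+P)\bigr),&m=2.
\end{cases}
\]
Multiplication by $(1+r_3)(1+r_4)$ turns $s$ into $2r_3r_4-2$ and $P$ into $(r_3-1)(r_4-1)$. Together with $(1+r_i)p_i=|1-r_i|$ for $i=1,2$, this gives Cases 1--3.

\textbf{Case $m=3$.} Put $t=p_4$. With $\alpha_s$ referring to $D_A$,
\[
C(A)=(3+2t)(\alpha_0+\alpha_1+\alpha_2)+(1-t)(\alpha_0-\alpha_2)-(1+4t)p_A .
\]
Over the eight patterns, $p_A$ sums to $\prod_{i\le3}(1+p_i)$, and $\alpha_0+\alpha_1+\alpha_2$ sums to three times this. The difference $\alpha_0-\alpha_2$ sums to $(1+p_1)(3+p_2-p_3-3p_2p_3)$. The vectors $\alpha$ of the two tetrahedra in $\mathcal D$ add up to $(1+p_1)(1,p_2,p_3,p_2p_3)$. Hence
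\[
\Phi-R=(1+p_1)\bigl(19+t+(15+5t)p_2+(11+9t)p_3+(7+13t)p_2p_3\bigr),
\]
which contributes $20r_4+8r_3+4r_2+6$ to $W$.

Every intercept $\theta$ equals $1$. Let $\delta_+=1-p_1p_2$, $\delta_-=p_1-p_2$ and $\gamma=2(1+p_1)p_2p_3$. The five chains $\mathcal B$ give
\[
R=\sum_\pm\Bigl[(1+t)(\delta_\pm-p_3\delta_\mp-\gamma)^+ +(\delta_\pm-p_3\delta_\mp-t\gamma)^+ +2(\delta_\pm-tp_3\delta_\mp-t\gamma)^+\Bigr].
\]
Multiplication by $\prod_{i\le3}(1+r_i)$ acts as follows:
\begin{equation}\label{e:sub}
\delta_\pm\mapsto2(r_2\pm r_1)(1+r_3),\qquad \delta_\pm-p_3\delta_\mp\mapsto4(r_2r_3\pm r_1),\qquad \delta_\pm-p_3\delta_\mp-\gamma\mapsto4\xi_\pm .
\end{equation}
Since $(1+r_4)t=r_4-1$, Case 4 follows.

\textbf{Case $m=4$.} Here $\sum_AC(A)=3\prod_i(1+p_i)$. In each class, $O$ and $O'$ lie in eight simplices and the other patterns lie in four. So
\[
\Phi-R=11\prod_i(1+p_i)+8(1+p_1)(1+p_2p_3p_4),
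\]
which contributes $26+4Q$ to $W$. The terms of $R$ are $(-\sum_s\beta_s\alpha_s-2p_A)^+$.

In the first triangle row and the first star row of Table~\ref{tab}, $A$ and four vertices of $D$ lie in a facet of the cube. The term is the one for $n=m=3$ on that facet, and each facet occurs once for each class. The two facets orthogonal to coordinate $l$ carry the factors $1$ and $p_l$. By \eqref{e:sub}, these rows contribute the double sum in Case 5.

For the other two rows, write $p_{S\triangle O}=p_Oq_S$. Here $q_i=p_i$, except that $q_1=1/p_1$ when $O=\{1\}$. In both classes $q_iq_j\le1$ for $i\ne j$. For a triangle with $q_k\ge q_i,q_j$, and for a star centered at $i$, the terms are
\begin{gather*}
p_O\bigl(q_k(q_i+q_j)-1-q_iq_j-2q_{1234}-2q_{ijl}\bigr)^+,\\
p_O\bigl(q_i(q_j+q_k+q_l)-2-3q_{1234}-2q_{jkl}\bigr)^+ .
\end{gather*}
On $[0,1]$ we have $x+y\le1+xy$ and $x+y+z\le2+xyz$. So the first term vanishes if $q_k\le1$, and the second vanishes if $q_i\le1$. What remains is
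\[
\sum_{2\le i<j\le4}\bigl(p_i+p_j-p_1(1+p_ip_j)-2(1+p_1)e_3\bigr)^+ +\bigl(e_1-2p_1-(3+2p_1)e_3\bigr)^+ .
\]
After multiplication by $\prod_i(1+r_i)$, the arguments become $4(\zeta+\omega_l)$, where $\{i,j,l\}=\{2,3,4\}$, and $4(\zeta+\omega_2+\omega_3+\omega_4)$. This gives Case 5. \qed

\subsection{Two lemmas for degree five}

\begin{lemma}\label{l:uni}
If $n=5$ and $m=0$, then $\Lambda(N)=E_3+E_3^\circ-6(E_2+E_2^\circ)+15E_1$.
\end{lemma}
\begin{proof}
Both sides are continuous, so assume genericity. Put $w_i=-\log p_i$, so that $w_1>\dots>w_5>0$. We first show that all lower cells are unimodular.

Call a partition $X|Y$ of a set \emph{balanced} if it minimizes $|w(X)-w(Y)|$. It is unique up to order. By exchange, $(S\sm T)|(T\sm S)$ is balanced whenever $S$ and $T$ share a lower cell. For $\{a,b\}=\{2,3\}$ we have three facts.
\begin{enumerate}
\item[(a)] A balanced partition with $1$ and $a$ on the same side must be $1a|b45$.
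\item[(b)] A balanced partition of a set omitting $1$ cannot have $2$ and $3$ on the same side.
\item[(c)] The partitions $1|b45$ and $1a|b45$ are not both balanced.
\end{enumerate}
For (a), if the other side has at most one element, moving $a$ across improves the balance. If it has two, swapping $a$ with the lighter one does. The proof of (b) is the same, with $2,3$ in place of $1,a$. For (c), comparing $1|b45$ with $15|b4$ gives $w_1>w_b+w_4$, and then $15|ab4$ is better than $1a|b45$.

Suppose a lower cell $\sigma$ is not unimodular. Then there are masses $\lambda_v\in[0,1)$ on its vertices, not all zero, with $s=\sum\lambda_v$ and $\mathbf z=\sum\lambda_vv$ integral. We cannot have $s=1$, as $\mathbf z$ would be a vertex of the cube.

If $s=2$, then $\mathbf z/2$ is the center of a face of positive dimension. Take the line through the graph of $e^{-x}$ at the two weights of the balanced antipodal pair of that face. It defines an affine minorant of $p$ on the face, tight only on this pair. Since $\lambda/2$ is an optimal distribution, $\lambda$ equals $1$ on both vertices, which is impossible.

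Thus $s\ge3$. The same applies to the masses $1-\lambda_v$ on the support of $\lambda$. Hence all six masses are positive and $s=3$.

From now on we use only (a)--(c) and balancedness, which are preserved by complementing all vertices. So assume $z_1=1$. Call $b\in\{2,3\}$ \emph{plain} if $(y_1,y_b)$ does not take both values $(0,0)$ and $(1,1)$ on $\sigma$. In that case it takes exactly three values. Each has positive integer mass, hence mass $1$, and so is taken at exactly two vertices. As $z_1=1$, the three values are $(1,0)$, $(0,1)$ and $(0,0)$.

Suppose both $2$ and $3$ are plain. Of the four vertices omitting $1$, two contain $2$ and two contain $3$. Since $y_1+y_2+y_3$ is not constant on $\sigma$, one of them contains both and another contains neither. This contradicts (b).

So, by (a), $\sigma$ contains $1a$ and $b45$ for some labeling $\{a,b\}=\{2,3\}$. By uniqueness of the balanced partition, $b$ is plain. Again by (a), every vertex that omits $1$, other than $b45$, contains $a$. The second vertex containing $1$ omits $a$, because $z_a$ is an integer. Therefore
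\[
\sigma=\{1a,\ 1\cup X,\ b45,\ ab\cup Y,\ a\cup Z,\ a\cup Z'\},\qquad X,Y,Z,Z'\subseteq45 .
\]
Row reduction gives $\nu(\sigma)=|\det(X+Y-(1,1),\,Z-Z')|$, computed in coordinates $4$ and $5$. The entries lie in $\{0,\pm1\}$, and $Z-Z'\ne\pm(1,1)$ because $45|\emptyset$ is not balanced. So $\nu(\sigma)\ge2$ forces $X=Y=\emptyset$ or $X=Y=45$. In either case $1|b45$ is balanced, contradicting (c).

We finish with a weighted form of Ehrhart--Macdonald reciprocity; compare \cite{BR}. By unimodularity, $\mu_s(\mathbf z)$ is $s$ times the convex envelope at $\mathbf z/s$. For a nonempty face $F$ of the triangulation, let $h(F)=\sum_{S\in F}p_S$. The lattice points in the relative interior of $s\conv F$ contribute $h(F)\binom s{|F|}$ to $E_s$. So $E_s=\sum_Fh(F)\binom s{|F|}$ is a polynomial in $s$ whose sixth difference is $\Lambda(N)$.

Vandermonde's identity gives $h(F)\binom{-s}{|F|}=(-1)^{|F|}\sum_{G\subseteq F}h(G)\binom s{|G|}$. The sum $\sum_{F\supseteq G}(-1)^{|F|}$ is $1$ for an interior face $G$, whose link is a sphere, and $0$ for a boundary face, whose link is a ball. Hence $E_{-s}=E_s^\circ$. Take the sixth difference at $s=-3,\dots,3$ and use $E_0=E_1^\circ=0$.
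\end{proof}

Now let $n=m=5$. As before, let $O\in H$ be $\emptyset$ or $\{1\}$, and represent $A\in H$ by $A\triangle O$. The vertices are then $\emptyset$, the sets $ij$, and the complements $\bar j=M\sm j$. Call a pair of vertices \emph{bad} if it consists of two disjoint two-element sets, or if it is $\{ij,\bar j\}$ with $j\ne1$ and $(i,j)\ne(1,2)$. Consider the eight affine relations
\begin{equation}\label{e:circ}
\begin{gathered}
\emptyset+\bar k+\bar l=\bar1+1i+1j\qquad(\{i,j,k,l\}=\{2,3,4,5\}),\\
\emptyset+\bar3+\bar4+\bar5=\bar1+\bar2+12+12,\qquad \emptyset+\bar2+\bar2+12=\bar1+13+14+15 .
\end{gathered}
\end{equation}
The \emph{lower side} of a relation is the side on which the values $p_A$ of the represented patterns have the smaller sum.

\begin{lemma}\label{l:half}
For generic $p_1>\dots>p_5$, the cells of $p$ on $H$ are the affinely independent sets of six vertices that contain no bad pair and no lower side of a relation in \eqref{e:circ}.
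\end{lemma}
\begin{proof}
The vertex $S$ has value $p_Oq_S$, with $q$ as in Appendix~\ref{a:four}. Each facet of the cube meets $H$ in four antipodal pairs, all with the same product of values. So the pair containing the largest value has the strictly largest sum. This \emph{best} pair is $\{\emptyset,\bar k\}$ on $y_k=0$, it is $\{1i,\bar1\}$ on $y_i=1$ for $i\ne1$, and it is $\{12,\bar2\}$ on $y_1=1$. The other pairs are exactly the bad ones. Necessity now follows by exchange.

In a set without bad pairs, the two-element sets form a star or a triangle. Such a set is therefore contained in one of the following, where $\{i,j,k,l\}=\{2,3,4,5\}$:
\begin{enumerate}
\item[(a)] $\{\emptyset,\bar1,12,\bar2\}$ with one of $1u,\bar u$ for each $u=3,4,5$;
\item[(b)] $\{\emptyset,\bar1,1i,1j,ij,\bar k,\bar l\}$;
\item[(c)] $\{\emptyset,\bar1,1i\}$ with one of $iu,\bar u$ for each $u=j,k,l$;
\item[(d)] $\{\emptyset,\bar1,ij,ik,jk,\bar l\}$.
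\end{enumerate}
Only (a) and (b) have seven elements, and each of these contains all vertices of a relation in \eqref{e:circ}.

Let $\sigma$ satisfy the stated conditions, and let $g=L_\sigma-p$. We must show $g\ge0$. If $v\notin\sigma$ forms no bad pair with a vertex of $\sigma$, then $\sigma\cup\{v\}$ contains a relation. Its lower side must involve $v$, so $g(v)>0$. Thus every vertex with $g<0$ has a bad partner in $\sigma$. In particular $g(\emptyset)\ge0$ and $g(\bar1)\ge0$.

Suppose $v$ minimizes $g$ and $g(v)<0$. Let $\{d,d'\}$ be the best pair in the facet containing $v$ and its bad partner. Then $g(v)>g(d)+g(d')$, so by minimality both $g(d)$ and $g(d')$ are negative. Hence $\{d,d'\}=\{12,\bar2\}$.

The bad partners of $\bar2$ and $12$ in $\sigma$ must intersect, so they are $2i$ and $ij$ with $i,j\ge3$. Then $\sigma$ is a full set of type (c) or (d). In type (c), $g(\bar2)=g(\bar2)+g(2i)>g(1i)+g(\bar1)=0$. In type (d), $g(12)=g(12)+g(ij)>g(\emptyset)+g(\bar l)=0$. Both are contradictions.
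\end{proof}

\end{document}
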